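# Learning Nonlinear Dynamical Systems at the Regression Rate without Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of a system $h_{t+1}=f_\star(x_t)+z_t+w_t$ from one trajectory. Here $x_t$ is any function of the states seen so far, $z_t$ is a recorded random excitation and $w_t$ is unobserved noise. Existing guarantees limit how fast the states may grow or how slowly they may mix, and least squares can be inconsistent without such limits. We show that recording the excitation makes these limits unnecessary. For every model class, the dynamics along the trajectory can be estimated at the minimax rate of ordinary fixed-design regression. The system need not be stable, continuous or Markov, and the noise law may be unknown and state dependent. For Gaussian noise of variance $\sigma^2$ and excitation of variance $\tau^2$, the reduction is exact and multiplies the noise variance by $1+\sigma^2/\tau^2$. This factor is optimal up to a constant. As an application, we learn every state equation $h_{t+1}=\phi(\Theta_\star h_t)+z_t+w_t$ in $\mathbb R^n$ with an increasing bi-Lipschitz activation, including explosive ones. A gradient method recovers each row at rate $\sqrt{n/T}$ as soon as $T\gtrsim n$.

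## 1 Introduction

A dynamical system generates its own covariates: the noise that corrupts one measurement also moves every later state. The usual remedy is to assume that the system forgets its past. Sattar and Oymak [1] carried out this program for nonlinear systems. Under an incremental stability condition, they approximate one trajectory by independent samples and analyze gradient descent on the squared loss. They also ask for alternatives to mixing arguments. Later work weakened the stability requirement considerably [3, 4], but it still controls growth or mixing. Some such control is needed for least squares, which is inconsistent for the linear system with matrix $1.1I_2$ [9, 10].

We consider systems of the form
$$h_{t+1}=f_\star(x_t)+z_t+w_t,\qquad t=0,\dots,T-1, \tag{1.1}$$
where $h_t\in\mathbb R^n$ and $f_\star$ lies in a known class $\mathcal F$. The nonlinear state equation of [1] is the case $x_t=h_t$, $f_\star(x)=\phi(\Theta_\star x)$. In that model the learner knows $z_t$, whereas future states depend only on the sum $z_t+w_t$. We use this asymmetry to remove the temporal dependence altogether.

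**Contributions:**

- **Identification is as easy as regression.** For every class $\mathcal F$, we bound the error along the trajectory by the minimax risk of fixed-design regression at the visited points, up to constants (Theorem 5.1). Nothing is assumed about the dynamics. The main new tool is a correction of the responses that centers the noise *given the entire trajectory*, without knowledge of its law.

- **The price of weak excitation.** Any positive excitation level suffices for Gaussian noise, and for unknown bounded noise with independent coordinates (Theorems 5.1 and 5.2). For $d$-dimensional linear classes and Gaussian noise, the minimax error is of order $\sigma^2\min\{1,(1+\sigma^2/\tau^2)d/T\}$ (Theorem 5.3). Without excitation, consistent estimation can be impossible with four parameters.

- **Applications.** We learn nonlinear state equations and their higher-order (ARX) versions in polynomial time with no stability assumption (Theorem 6.2). For first-order systems, $O(n)$ samples suffice, and the error carries no factor of $\log T$ or of a mixing time.

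**Organization:** §2 describes the model and the correction. §3 extracts independent noise from a trajectory, and §4 analyzes regression with perturbed responses. §5 contains the main results and §6 applies them. §7 reviews earlier work and §8 concludes. Complete proofs are in Appendices A and B.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C,C_0$ denote positive absolute constants, and $\delta\in(0,1/2)$. We write $[r]_R$ for the projection of $r$ onto the centered ball of radius $R$. A random vector $X$ is $s$-subgaussian if $\mathbb E e^{\langle v,X\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$. The suprema and selections below are assumed measurable.

## 2 Problem Setup

Let the $\sigma$-field $\mathcal H_0$ contain the initial states and any exogenous signals. Let $\mathcal H_t$ be generated by $\mathcal H_0$ and $h_1,\dots,h_t$. The covariate $x_t$ is any observed $\mathcal H_t$-measurable variable. It may include lagged states, noise-free internal states, and inputs computed by state feedback. The rule that produces it need not be known.

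The learner observes $(x_t,z_t,h_{t+1})_{t<T}$ and forms the responses
$$y_t=h_{t+1}-z_t=f_\star(x_t)+w_t.$$
We stack sequences over time into vectors of $\mathbb R^{nT}$, and set
$$K=\{(f(x_t))_{t<T}:f\in\mathcal F\},\qquad a_\star=(f_\star(x_t))_{t<T},\qquad \mathrm{Err}(\hat a)=\tfrac1T\|\hat a-a_\star\|^2 .$$
Error is measured along the trajectory, as in [2], since there may be no stationary distribution. Parameter error is treated in §6. Our benchmark is the following.

**Definition 2.1 (Regression risk).** With the covariates held fixed, let
$$\mathcal R(s)=\inf_{\hat a}\ \sup_{a\in K}\ \frac1T\,\mathbb E_{Y\sim\mathcal N(a,s^2I)}\|\hat a(Y)-a\|^2 .$$

This is the best possible risk if the same covariates had been chosen in advance and the responses carried independent Gaussian noise.

### 2.1 Assumptions on the Excitation and the Noise

**Assumption 1 (Recorded excitation).** Given $\mathcal H_0$ and $(z_s,w_s)_{s<t}$, the vectors $z_t$ and $w_t$ are independent. The vector $z_t$ has a known positive density $p$. The law $\nu_t$ of $w_t$ is $\mathcal H_t$-measurable.

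Assumption 1 holds throughout. We combine it with one of two noise models.

**Assumption 2 (Gaussian noise).** $p=\mathcal N(0,\tau^2I_n)$ and $\nu_t=\mathcal N(0,\sigma^2I_n)$, with known $\sigma,\tau>0$.

**Assumption 3 (Noise of unknown law).** The coordinates are partitioned into known blocks $B$. Under $\nu_t$, the subvectors $w_B$ are independent, centered and $\sigma$-subgaussian, and $\|w_B\|\le R$. Only the bounds $\sigma$ and $R$ are known. The excitation has density $p=\prod_Bp_B$ with $p_B(z_B)\propto e^{-\|z_B\|/\tau}$.

Assumption 2 with $\tau=1$ is the noise model of [1, Corollary 6.2]. Under it, we take the blocks to be single coordinates.

In Assumption 3, single-coordinate blocks give i.i.d. Laplace excitation. One block of size $n$ allows arbitrary dependence among the noise coordinates. This costs a larger input, since each coordinate of $z_B$ has standard deviation $\tau\sqrt{|B|+1}$.

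### 2.2 Correcting the Responses

**Definition 2.2 (Correction).** For a residual $r$ and an excitation $z$, define $g(r,z)\in\mathbb R^n$ by
$$g(r,z)=-\frac{\sigma^2}{\tau^2}\,z\qquad\text{under Assumption 2,}$$
$$g_B(r,z)=[r_B]_R\left(\frac{p_B(z_B+[r_B]_R)}{p_B(z_B)}-1\right)\qquad\text{under Assumption 3.}$$
The *corrected noise* is $\zeta_t=w_t+g(w_t,z_t)$.

Given current fitted values $a_t$, our method replaces each response by
$$y_t+g(y_t-a_t,z_t) \tag{2.1}$$
and fits the model again. At the true values, (2.1) equals $f_\star(x_t)+\zeta_t$.

## 3 Independent Noise from a Single Trajectory

We condition on all states at once. This fixes the covariates and the sums $\xi_t=z_t+w_t$. What remains random is how each sum splits into excitation and noise.

**Lemma 3.1 (Conditional independence).** Given $\mathcal H_T$, the vectors $w_0,\dots,w_{T-1}$ are independent, with laws
$$\tilde\nu_t(dw)=\frac{p(\xi_t-w)\,\nu_t(dw)}{(p*\nu_t)(\xi_t)} . \tag{3.1}$$

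The tilted law (3.1) is not centered in general. However, the tilting factor at the realized noise is $p(\xi_t-w_t)=p(z_t)$, which the learner knows. Dividing by it restores mean zero for every centered $\nu_t$. Multiplying by $p(\xi_t)$ then keeps the weight close to one. This last factor involves the unknown noise, so Definition 2.2 evaluates it at the current residual.

**Theorem 3.2 (Decoupling).** Suppose that Assumption 2 holds, or that Assumption 3 holds with $\tau\ge12R$. Set, respectively,
$$(\sigma_0,\kappa)=\Big(\sigma\sqrt{1+\sigma^2/\tau^2},\ 0\Big)\qquad\text{or}\qquad(\sigma_0,\kappa)=\Big(C_0\sigma,\ \frac{12R}{5\tau}\Big),$$
where $C_0\ge1$. Then:

(a) Given $\mathcal H_T$, the vectors $\zeta_t$ are independent, centered and $\sigma_0$-subgaussian. Under Assumption 2 they are exactly $\mathcal N(0,\sigma_0^2I_n)$.

(b) Each map $r_B\mapsto g_B(r,z)$ is $\kappa$-Lipschitz, and $\kappa\le1/5$.

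Thus (2.1) is a fixed-design regression sample plus a perturbation. The norm of the perturbation is at most one fifth of the current estimation error.

## 4 Optimal Regression with Perturbed Responses

We need an estimator that attains the regression risk and tolerates data-dependent perturbations. In this section the covariates are fixed. For $s>0$, let $N_s$ be a maximal $\varepsilon_s$-separated subset of $K$, where
$$\varepsilon_s^2=8T\mathcal R(s)+s^2 .$$
Every point of $K$ lies within $\varepsilon_s$ of $N_s$, and every bounded set contains finitely many points of $N_s$.

**Lemma 4.1 (Size of the net).** For every $a_\star\in\mathbb R^{nT}$, we have $\sum_{a\in N_s}e^{-2\|a-a_\star\|^2/s^2}\le8$.

**Theorem 4.2 (Perturbed least squares).** Let $a_\star\in K$ and let $\zeta\in\mathbb R^{nT}$ be $\sigma_0$-subgaussian. With probability at least $1-\delta$, the following holds for all $e\in\mathbb R^{nT}$ simultaneously. Any point $\hat a\in N_{16\sigma_0}$ nearest to $a_\star+\zeta+e$ satisfies
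$$\|\hat a-a_\star\|^2\le48\,T\mathcal R(16\sigma_0)+C\sigma_0^2\log(1/\delta)+10\|e\|^2 .$$

**Proof sketch:** Fano's inequality limits the number of net points in any ball. A union bound then controls the correlation of $\zeta$ with every net point, and $e$ is handled deterministically.

## 5 Main Results

### 5.1 Identification at the Regression Rate

Start from $a^{(0)}=y$. Let $a^{(j+1)}$ be a point of $N_{16\sigma_0}$ nearest to the corrected responses (2.1) computed at $a^{(j)}$. For $j\ge1$, the vector $a^{(j)}$ lists the values of a member of $\mathcal F$.

**Theorem 5.1 (Regression rate for every class).** Let $\mathcal F$ be any class and let $f_\star\in\mathcal F$.

(a) Under Assumption 2, given $\mathcal H_T$, the vectors $h_{t+1}-(1+\sigma^2/\tau^2)z_t$ are independent with laws $\mathcal N(f_\star(x_t),\sigma_0^2I_n)$. Hence every fixed-design guarantee at noise level $\sigma_0$ holds unchanged on the trajectory.

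(b) Under Assumption 3 with $\tau\ge12R$, with probability at least $1-\delta$, all iterates with $j\ge\log_2(2+nTR^2/\sigma^2)$ satisfy
$$\mathrm{Err}(a^{(j)})\le80\,\mathcal R(16C_0\sigma)+\frac{C\sigma^2\log(1/\delta)}{T}. \tag{5.1}$$

**Proof sketch:** Condition on $\mathcal H_T$ and combine Theorems 3.2 and 4.2. Each round multiplies the squared error by at most $2/5$, up to the statistical term.

The dynamics enter (5.1) only through the points they visit. The benchmark is also the right one. Deterministic covariates are a special case of (1.1), and for them no estimator beats $\mathcal R(\sigma)$ under Gaussian noise. Under Assumption 2, the minimax risk over all covariate rules therefore lies between $\sup_x\mathcal R(\sigma)$ and $\sup_x\mathcal R(\sigma_0)$, where the suprema run over fixed designs.

### 5.2 Weak Excitation

For independent coordinates, the condition $\tau\ge12R$ can be dropped. Let $p_1$ be the scalar Laplace density with scale $\tau$, and define the loss
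$$\ell(r,z)=\int_0^r b\,\frac{p_1(z+[b]_{2R})}{p_1(z)}\,db .$$

**Theorem 5.2 (Any positive excitation).** Suppose Assumption 3 holds with single-coordinate blocks and any $\tau>0$. Set $\Gamma=e^{2R/\tau}$ and $s=34\Gamma^3R$. Let $\hat a$ minimize $\sum_{t,k}\ell(y_{t,k}-a_{t,k},z_{t,k})$ over $a\in N_s$. With probability at least $1-\delta$,
$$\mathrm{Err}(\hat a)\le C\,\Gamma^2\Big(\mathcal R(s)+\frac{s^2\log(1/\delta)}{T}\Big).$$

The bounds of Theorems 5.1(a) and 5.2 deteriorate as $\tau\to0$. In the Gaussian case, the deterioration has exactly the right order.

**Theorem 5.3 (Minimax price of excitation).** Let $n=1$ and $4\le d\le T$. Suppose Assumption 2 holds, where we also allow $\tau=0$ and then set $\sigma_0=\infty$. There are covariates $x_t\in\mathbb R^d$, given by known affine functions of $h_1,\dots,h_t$, with the following property. For the class $f_\theta(x)=\theta^\top x$, every estimator satisfies
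$$\sup_\theta\ \mathbb E_\theta\,\mathrm{Err}(\hat a)\ge c\min\Big\{\sigma^2,\ \frac{\sigma_0^2\,d}{T}\Big\}.$$
Conversely, for every covariate rule, some estimator has risk at most $\min\{\sigma^2,\sigma_0^2d/T\}$.

**Proof sketch:** We build two random systems whose states have the same law but whose drifts differ. Only the recorded excitation can distinguish them, and it does so at noise level $\sigma_0$.

For $\tau=0$ and $d=4$, the error stays of order $\sigma^2$ for every $T$, although the regression risk is at most $4\sigma^2/T$. So Theorem 5.1 has no analogue without excitation.

**Remark 5.4 (Unbounded noise).** Suppose the blocks in Assumption 3 are independent and $\sigma$-subgaussian but unbounded, and have size at most $b$. Take $R=6\sigma\sqrt{b+\log(2nT/\delta)}$. Then Theorem 5.1(b) and Theorem 6.2 below hold with $\sigma$ replaced by $C\sigma$ and with failure probability $2\delta$.

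## 6 Applications

### 6.1 Nonlinear State Equations and ARX Models

Consider
$$h_{t+1}=\phi(A_1h_t+\dots+A_mh_{t-m+1})+z_t+w_t . \tag{6.1}$$
The known activation $\phi$ acts entrywise, and its difference quotients lie in $[\gamma,1]$ for some $\gamma>0$. Leaky ReLU is an example. Write
$$x_t=(h_t,\dots,h_{t-m+1}),\qquad \Theta_\star=[A_1\cdots A_m],\qquad \Lambda=\sum_i\|A_i\|,\qquad G=\sum_{t<T}x_tx_t^\top .$$
To pass from fitted values to parameters, we need a lower bound on $G$.

**Lemma 6.1 (Persistent excitation).** Let $h_{t+1}=F_t(x_t)+z_t$, with deterministic initial states and deterministic maps satisfying
$$\|F_t(a_1,\dots,a_m)-F_t(a'_1,\dots,a'_m)\|\le\sum_i\Lambda_i\|a_i-a_i'\|,\qquad\sum_i\Lambda_i\le\Lambda .$$
Let the $z_t$ be i.i.d. with the density $p$ of Assumption 2 or 3. If $T\ge Cm(mn+\log(1/\delta))$, then with probability at least $1-\delta$,
$$G\succeq\frac{c\,\tau^2T}{(1+\Lambda)^2}\,I .$$

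Our algorithm is
$$\Theta^{(0)}=\sum_t\phi^{-1}(y_t)x_t^\top G^{-1},\qquad \Theta^{(j+1)}=\Theta^{(j)}+\sum_t\big(r_t^{(j)}+g(r_t^{(j)},z_t)\big)x_t^\top G^{-1}, \tag{6.2}$$
where $r_t^{(j)}=y_t-\phi(\Theta^{(j)}x_t)$. For single-coordinate blocks, this is preconditioned gradient descent on a convex function. With $g=0$, the update is the quasi-Newton step of [3], up to the step size.

**Theorem 6.2 (Identification without stability).** Consider (6.1) with arbitrary matrices, arbitrary initial states and nonrandom noise laws $\nu_t$. Suppose that Assumption 2 holds, or that Assumption 3 holds with $\tau\ge12R$. If some block has more than one coordinate, require $\tau\ge12R/\gamma$. Let
$$T\ge Cm\big(mn+\log(1/\delta)\big).$$
With probability at least $1-\delta$, for all $j\ge\gamma^{-1}\log T$ and all blocks $B$, the rows indexed by $B$ satisfy
$$\big\|(\Theta^{(j)}-\Theta_\star)_B\big\|_F\le\frac{C\sigma(1+\Lambda)}{\gamma\,\tau}\sqrt{\frac{mn|B|+\log(n/\delta)}{T}} . \tag{6.3}$$

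**Proof sketch:** The iteration contracts the in-sample error by the factor $1-\gamma/2$, up to the projection of $\zeta$ onto the span of the covariates. Theorem 3.2 bounds that projection, and Lemma 6.1 converts the result into parameter error.

For $m=1$, [1, Corollary 6.2] assumes $(C_\rho,\rho)$-stability. Up to logarithms, it needs $T\gtrsim C_\rho^4n/(\gamma^4(1-\rho)^5)$ samples, and its iteration count grows like $n^2$. Theorem 6.2 needs $T\gtrsim n$ samples and $\gamma^{-1}\log T$ iterations, for stable and explosive systems alike.

Under Assumption 2, the rate (6.3) is optimal when $m=1$, $\tau\ge\sigma$ and $\Lambda=O(1)$. Indeed, take $\phi(a)=\gamma a$ and let only the off-diagonal entries of one row be nonzero. The problem is then Gaussian linear regression with $n-1$ independent covariates of variance $\gamma^2(\sigma^2+\tau^2)$.

The correction cannot be omitted. Under Assumption 2,
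$$w_t=\frac{\sigma^2\xi_t+\tau^2\zeta_t}{\sigma^2+\tau^2}.$$
Take $\phi$ to be the identity, $\Theta_\star=1.1I_2$ and $h_0=0$. The error of least squares on $(h_t,y_t)$ is then the same convex combination of $\sum_t\xi_th_t^\top G^{-1}$ and $\sum_t\zeta_th_t^\top G^{-1}$. The second term tends to zero by Theorem 6.2. The first is the least-squares error of the system without inputs, which does not tend to zero ([9, Proposition 5.1]; see also [10]).

### 6.2 Other Model Classes

Any upper bound on fixed-design risk can be substituted into §5. The following are standard [24].

| Class | Bound on $\mathcal R(s)$ |
|---|---|
| Linear span of $d$ arbitrary maps | $s^2d/T$ |
| $k$-sparse combinations of $d$ maps | $Cs^2k\log(ed/k)/T$ |
| Empirical $L^2$ covering numbers $M(\varepsilon)$ | $C\inf_\varepsilon\{\varepsilon^2+s^2\log M(\varepsilon)/T\}$ |

The maps may be discontinuous or grow arbitrarily fast. The covering numbers are the ordinary ones on the visited points, rather than the sequential covering numbers usually needed for adaptive data [25].

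## 7 Related Work

Sattar and Oymak [1] and Foster, Rakhlin and Sarkar [2] learn nonlinear state equations under stability assumptions. The closest result to Theorem 6.2 is that of Jain, Kowshik, Nagaraj and Netrapalli [3, Theorem 1], which needs neither mixing nor a recorded input. Its sample size and squared error contain the logarithm of $C_\rho\sum_{t<T}\rho^t$, where $\rho$ bounds the growth of perturbations. It is therefore nearly optimal for $\rho\le1+O(1/T)$, but gives no consistency for fixed $\rho>1$.

For general classes, Ziemann and Tu [4] confine the effect of mixing to a burn-in period. Other recent guarantees assume stability, a Lyapunov drift condition or uniform ergodicity [5, 6, 7]. These works need no excitation and also bound the error on fresh samples. Theorem 5.1 uses a recorded excitation and bounds the error along the trajectory, with no condition on the dynamics.

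For linear systems, least squares succeeds under marginal stability [8] and for regular explosive matrices [9], and can fail otherwise [9, 10]. The growth condition for consistency in stochastic regression goes back to Lai and Wei [11]. Injected signals are classical instruments in linear identification, and [12] uses them for unstable linear plants under feedback.

Several of our tools have known origins.

- The independence of $w+z$ and $w-(\sigma^2/\tau^2)z$ is the Gaussian splitting identity of randomized selective inference and data fission [13, 14, 15]. Nie et al. [16] combine randomization with a conditional likelihood to debias bandit data. Theorem 5.1(a) observes that system (1.1) supplies this randomization at every step.
- Division by $p(z_t)$ is an inverse-probability weight in the sense of Horvitz and Thompson [17]. We have not seen it used to center noise given future states, nor have we seen the contractive correction of Definition 2.2.
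- §4 follows the net estimators of Le Cam and Birgé [18] and the offset argument of [19].
- Lemma 6.1 combines Besag's coding method [20] with the small-ball method [21].
- The lower bound is built from the Schalkwijk–Kailath feedback scheme [22]. It reflects the classical non-identifiability of Gaussian all-pass filters.

## 8 Conclusions

A recorded additive excitation can replace stability in nonlinear system identification. It reduces learning from one trajectory to fixed-design regression for every model class, and under Gaussian noise its cost is optimal up to a constant. For state equations with increasing bi-Lipschitz activations, the reduction gives an efficient algorithm.

Our results require the excitation to enter additively in every noisy coordinate, and to affect the future only through the states. The estimators of §5 are not efficient for arbitrary classes. We do not know whether the exponential dependence on $R/\tau$ in Theorem 5.2 is necessary. Excitation that enters through an unknown input map is a natural next case.

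## References

[1] Y. Sattar, S. Oymak. Non-asymptotic and accurate learning of nonlinear dynamical systems. *JMLR*, 2022. arXiv:2002.08538.

[2] D. Foster, A. Rakhlin, T. Sarkar. Learning nonlinear dynamical systems from a single trajectory. *L4DC*, 2020.

[3] P. Jain, S. Kowshik, D. Nagaraj, P. Netrapalli. Near-optimal offline and streaming algorithms for learning non-linear dynamical systems. *NeurIPS*, 2021. arXiv:2105.11558.

[4] I. Ziemann, S. Tu. Learning with little mixing. *NeurIPS*, 2022.

[5] I. Ziemann, H. Sandberg, N. Matni. Single trajectory nonparametric learning of nonlinear dynamics. *COLT*, 2022.

[6] S. Wang, H. Tyagi. Learning switched non-linear dynamical systems from a single trajectory. arXiv:2607.23502.

[7] O. Kachaiev, S. Villa, L. Rosasco. Learning ergodic dynamical systems from a finite trajectory. arXiv:2607.22399.

[8] M. Simchowitz, H. Mania, S. Tu, M. Jordan, B. Recht. Learning without mixing. *COLT*, 2018.

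[9] T. Sarkar, A. Rakhlin. Near optimal finite time identification of arbitrary linear dynamical systems. *ICML*, 2019. arXiv:1812.01251.

[10] P. Phillips, T. Magdalinos. Inconsistent VAR regression with common explosive roots. *Econometric Theory*, 2013.

[11] T. Lai, C. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 1982.

[12] A. Al-Tawaha, M. Jin, K. Aljanaideh. Finite-time Markov-parameter identification of LTI systems using non-causal FIR models. arXiv:2605.24393.

[13] X. Tian, J. Taylor. Selective inference with a randomized response. *Ann. Statist.*, 2018.

[14] D. García Rasines, G. A. Young. Splitting strategies for post-selection inference. *Biometrika*, 2023.

[15] J. Leiner, B. Duan, L. Wasserman, A. Ramdas. Data fission: splitting a single data point. *JASA*, 2025.

[16] X. Nie, X. Tian, J. Taylor, J. Zou. Why adaptively collected data have negative bias and how to correct for it. *AISTATS*, 2018.

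[17] D. Horvitz, D. Thompson. A generalization of sampling without replacement from a finite universe. *JASA*, 1952.

[18] L. Birgé. Approximation dans les espaces métriques et théorie de l'estimation. *Z. Wahrsch. Verw. Gebiete*, 1983.

[19] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

[20] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *JRSS B*, 1974.

[21] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.

[22] J. Schalkwijk, T. Kailath. A coding scheme for additive noise channels with feedback, I. *IEEE Trans. Inf. Theory*, 1966.

[23] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.

[24] M. Wainwright. *High-Dimensional Statistics*. Cambridge, 2019.

[25] A. Rakhlin, K. Sridharan. Online nonparametric regression. *COLT*, 2014.

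## A Proofs of the Main Results

We use three standard facts [23].

**(F1)** If a real variable $X$ is $s$-subgaussian, then $\mathbb Ee^{X^2/(4s^2)}\le\sqrt2$. Conversely, if $\mathbb EX=0$ and $\mathbb Ee^{X^2/s^2}\le3$, then $X$ is $Cs$-subgaussian.

**(F2)** The unit sphere of $\mathbb R^D$ has a $1/2$-net with at most $5^D$ points. Consequently, an $s$-subgaussian vector $X\in\mathbb R^D$ satisfies $\mathbb P(\|X\|>r)\le5^De^{-r^2/(8s^2)}$.

**(F3)** For independent $X_1,\dots,X_N$ and a class of sets of VC dimension $V$,
$$\mathbb E\sup_S\Big|\sum_i\big(\mathbf 1_S(X_i)-\mathbb P(X_i\in S)\big)\Big|\le C\sqrt{VN}.$$
This is [23, Theorem 8.3.23]. Its proof by symmetrization does not use identical distributions.

### A.1 Proof of Lemma 3.1

Condition on $\mathcal H_0$. By Assumption 1, the joint law of $(w_t,h_{t+1})_{t<T}$ is
$$\prod_tp(\xi_t-w_t)\,\nu_t(dw_t)\,dh_{t+1}=\Big[\prod_t(p*\nu_t)(\xi_t)\,dh_{t+1}\Big]\prod_t\tilde\nu_t(dw_t).$$
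Both $\xi_t=h_{t+1}-f_\star(x_t)$ and $\nu_t$ are functions of the states alone, so the bracket does not involve $w$. For fixed states, the remaining factor is a product of probability measures. It is therefore the conditional law of $w$. ∎

### A.2 Proof of Theorem 3.2

**Gaussian noise.** The vectors $\xi_t=z_t+w_t$ and $\zeta_t=w_t-(\sigma^2/\tau^2)z_t$ are jointly Gaussian and uncorrelated, and $\zeta_t$ has covariance $\sigma_0^2I$. The pairs $(\xi_t,\zeta_t)$ are independent over time and independent of $\mathcal H_0$. Since $\mathcal H_T$ is generated by $\mathcal H_0$ and the $\xi_t$, part (a) follows. Part (b) holds because $g$ does not depend on $r$.

**Unknown noise.** Put $k=R/\tau\le1/12$. Both $p$ and $\nu_t$ factor over blocks. By Lemma 3.1, all blocks at all times are then independent given $\mathcal H_T$. It suffices to treat one block, and we drop its indices.

Since $\|w\|\le R$, we have $\zeta=w\,p(\xi)/p(\xi-w)$. By (3.1),
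$$\mathbb E[\zeta\mid\mathcal H_T]=\frac{p(\xi)}{(p*\nu)(\xi)}\int w\,\nu(dw)=0 .$$
The function $\log p$ is $1/\tau$-Lipschitz. Hence $p(\xi)/p(\xi-w)\le e^k$ and $d\tilde\nu/d\nu\le e^{2k}$. For a unit vector $v$, (F1) gives
$$\mathbb E\Big[\exp\frac{\langle v,\zeta\rangle^2}{4e^{2k}\sigma^2}\,\Big|\,\mathcal H_T\Big]\le e^{2k}\int\exp\frac{\langle v,w\rangle^2}{4\sigma^2}\,\nu(dw)\le e^{1/6}\sqrt2<3 .$$
The converse part of (F1) proves (a).

For (b), let $\omega(r)=p(z+r)/p(z)$. On the ball of radius $R$, we have $|\omega-1|\le e^k-1$, and $\omega$ is $(e^k/\tau)$-Lipschitz. So $r\mapsto r(\omega(r)-1)$ has Lipschitz constant at most
$$e^k-1+ke^k\le2ke^k\le12k/5$$
on that ball. Projection onto the ball is 1-Lipschitz. ∎

### A.3 Proof of Lemma 4.1

Let $M(r)$ be the number of points of $N_s$ within distance $r$ of $a_\star$. If $M(r)\ge2$, draw $a$ uniformly from these points and observe $Y\sim\mathcal N(a,s^2I)$.

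Since $T\mathcal R(s)<\varepsilon_s^2/8$, some estimator has mean squared error at most $\varepsilon_s^2/8$ throughout $K$. By Markov's inequality, rounding it to the nearest of these points recovers $a$ with probability at least $1/2$. The mutual information between $a$ and $Y$ is at most
$$\max_a\mathrm{KL}\big(\mathcal N(a,s^2I)\,\|\,\mathcal N(a_\star,s^2I)\big)\le\frac{r^2}{2s^2}.$$
Fano's inequality gives $\frac12\log M(r)\le r^2/(2s^2)+\log2$. Thus $M(r)\le4e^{r^2/s^2}$, which also holds when $M(r)\le1$. Finally,
$$\sum_{a\in N_s}e^{-2\|a-a_\star\|^2/s^2}=\int_0^\infty M(\sqrt u)\,\frac2{s^2}\,e^{-2u/s^2}\,du\le8 .\qquad∎$$

### A.4 Proof of Theorem 4.2

Let $s=16\sigma_0$, $\varepsilon=\varepsilon_s$ and $\mathcal U=N_s-a_\star$. For each $u\in\mathcal U$,
$$\mathbb E\exp\frac{\langle\zeta,u\rangle-\|u\|^2/8}{8\sigma_0^2}\le\exp\Big(-\frac{\|u\|^2}{128\sigma_0^2}\Big)=e^{-2\|u\|^2/s^2}.$$
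Sum over $u$, and apply Lemma 4.1 and Markov's inequality. With probability at least $1-\delta/2$,
$$\langle\zeta,u\rangle\le\tfrac18\|u\|^2+8\sigma_0^2\log(16/\delta)\qquad\text{for all }u\in\mathcal U. \tag{A.1}$$
Fix $u_0\in\mathcal U$ with $\|u_0\|\le\varepsilon$. With probability at least $1-\delta/2$,
$$-2\langle\zeta,u_0\rangle\le2\varepsilon\sigma_0\sqrt{2\log(2/\delta)}\le\varepsilon^2+2\sigma_0^2\log(2/\delta). \tag{A.2}$$
Neither event involves $e$.

Let $\hat u=\hat a-a_\star$. Expanding $\|\hat u-\zeta-e\|^2\le\|u_0-\zeta-e\|^2$ gives
$$\|\hat u\|^2\le\varepsilon^2+2\langle\zeta,\hat u\rangle-2\langle\zeta,u_0\rangle+2\|e\|\|\hat u\|+2\|e\|\varepsilon .$$
The last two terms sum to at most $\frac14\|\hat u\|^2+5\|e\|^2+\varepsilon^2$. Inserting (A.1) and (A.2) and rearranging yields
$$\|\hat u\|^2\le6\varepsilon^2+36\sigma_0^2\log(16/\delta)+10\|e\|^2 .$$
Substituting the value of $\varepsilon^2$ completes the proof. ∎

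### A.5 Proof of Theorem 5.1

Under Assumption 2, $h_{t+1}-(1+\sigma^2/\tau^2)z_t=f_\star(x_t)+\zeta_t$. So (a) follows from Theorem 3.2.

For (b), condition on $\mathcal H_T$. This fixes $K$, $a_\star$ and the net, and the stacked vector $\zeta$ is $\sigma_0$-subgaussian by Theorem 3.2(a). Put $u^{(j)}=a^{(j)}-a_\star$. The corrected responses in round $j$ equal $a_\star+\zeta+e^{(j)}$, where
$$e_t^{(j)}=g(w_t-u_t^{(j)},z_t)-g(w_t,z_t).$$
Theorem 3.2(b) gives $\|e^{(j)}\|\le\|u^{(j)}\|/5$. On the event of Theorem 4.2, for every $j$,
$$\|u^{(j+1)}\|^2\le48\,T\mathcal R(16\sigma_0)+C\sigma_0^2\log(1/\delta)+\tfrac25\|u^{(j)}\|^2 .$$
Also $\|u^{(0)}\|^2=\|w\|^2\le nTR^2$, so $(2/5)^j\|u^{(0)}\|^2\le\sigma^2$ for the stated $j$. Summing the geometric series proves (5.1). ∎

### A.6 Proof of Theorem 5.2

All expectations are conditional on $\mathcal H_T$. Consider one coordinate at one time, and set
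$$X(u)=\ell(w-u,z)-\ell(w,z).$$
The density ratio in $\ell$ lies in $[1/\Gamma,\Gamma]$. Therefore
$$\frac{r^2}{2\Gamma}\le\ell(r,z)\le\frac{\Gamma r^2}2,\qquad|X(u)|\le\Gamma\Big(R|u|+\frac{u^2}2\Big). \tag{A.3}$$
In particular, the minimizer $\hat a$ exists.

**Mean of the excess loss.** If $|u|\le R$, the clipping is inactive, and (3.1) gives
$$\mathbb EX'(u)=\int(u-w)\,\frac{p_1(\xi-u)}{p_1(\xi-w)}\,\tilde\nu(dw)=u\,\frac{p_1(\xi-u)}{(p_1*\nu)(\xi)} .$$
The last ratio lies in $[1/\Gamma,\Gamma]$. Hence $u^2/(2\Gamma)\le\mathbb EX(u)\le\Gamma u^2/2$ for $|u|\le R$.

If $|u|>R$, then $\mathrm{sign}(u)X'(u)\ge(|u|-R)/\Gamma$ surely, and so $\mathbb EX(u)\ge(R^2+(|u|-R)^2)/(2\Gamma)$. Thus $\mathbb EX(u)\ge u^2/(4\Gamma)$ for all $u$.

**Exponential moments.** Let $\lambda=1/(36\Gamma^5R^2)$. If $|u|\le4\Gamma R$, then (A.3) gives $|X(u)|\le3\Gamma^2R|u|$, and Hoeffding's lemma yields
$$\mathbb Ee^{\pm\lambda(X(u)-\mathbb EX(u))}\le e^{\lambda u^2/(8\Gamma)}.$$
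If $|u|>4\Gamma R$, then (A.3) gives, surely,
$$X(u)\ge\frac{(|u|-R)^2}{2\Gamma}-\frac{\Gamma R^2}{2}\ge\frac{u^2}{4\Gamma}.$$
It also gives $X(u)\le\frac32\Gamma u^2$ whenever $|u|>R$. Combining these cases, for all $u$,
$$\mathbb Ee^{-\lambda X(u)}\le e^{-\lambda u^2/(8\Gamma)},\qquad\mathbb Ee^{\lambda X(u)}\le e^{2\lambda\Gamma u^2}. \tag{A.4}$$

**Union bound.** For $u\in N_s-a_\star$, let $S(u)=\sum_{t,k}X_{t,k}(u_{t,k})$. Its terms are independent by Lemma 3.1. Since $\lambda/(16\Gamma)\ge2/s^2$, (A.4) and Lemma 4.1 give
$$\sum_u\mathbb E\exp\Big(-\lambda S(u)+\frac{\lambda\|u\|^2}{16\Gamma}\Big)\le8 .$$
With probability at least $1-\delta/2$, every $u$ therefore satisfies $S(u)\ge\|u\|^2/(16\Gamma)-\lambda^{-1}\log(16/\delta)$.

Fix $u_0\in N_s-a_\star$ with $\|u_0\|\le\varepsilon_s$. By (A.4), $S(u_0)\le2\Gamma\varepsilon_s^2+\lambda^{-1}\log(2/\delta)$ with probability at least $1-\delta/2$. Since $S(\hat a-a_\star)\le S(u_0)$, we obtain
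$$\|\hat a-a_\star\|^2\le32\Gamma^2\varepsilon_s^2+s^2\log(16/\delta).\qquad∎$$

### A.7 Proof of Theorem 5.3

For the upper bound, the estimator $\hat a=y$ has risk $\sigma^2$. Linear least squares on the responses of Theorem 5.1(a) has risk at most $\sigma_0^2d/T$.

**Construction.** Use $k=\lfloor d/4\rfloor$ consecutive epochs of length $L=\lfloor T/k\rfloor$. Put
$$v=\sigma^2+\tau^2,\qquad P=\min\{\sigma^2,\sigma_0^2/L\},\qquad\alpha=\sqrt{1+P/v},\qquad\beta=\frac P{P+v}.$$
Note that $1<\alpha^2\le2$.

Within one epoch, number the times $0,\dots,L-1$. Independently draw a uniform sign $b$ and $a_0\sim\mathcal N(0,P)$, and run
$$h_{t+1}=a_t+\xi_t,\qquad a_{t+1}=b\alpha(a_t-\beta h_{t+1}). \tag{A.5}$$
Then
$$a_t=(b\alpha)^ta_0-\beta\sum_{i<t}(b\alpha)^{t-i}h_{i+1}.$$
So the drift $a_t$ is a fixed linear combination of the four features $(\pm\alpha)^t$ and $\sum_{i<t}(\pm\alpha)^{t-i}h_{i+1}$.

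Give each epoch its own four features, set to zero outside the epoch, and set any unused features to zero. Independent choices of $(b,a_0)$ define a prior on $\theta$ under which the epochs are independent. It suffices to bound the Bayes risk of one epoch.

**The states do not reveal $b$.** We claim that, given $b$, the variables $h_1,\dots,h_t,a_t$ are independent centered Gaussians with variances $P+v,\dots,P+v,P$. This follows by induction, because $a_t-\beta h_{t+1}$ is uncorrelated with $h_{t+1}$ and has variance $P/\alpha^2$. Hence $W=(h_1,\dots,h_L,a_L)$ is independent of $b$.

Reveal $W$ to the estimator. Solving (A.5) backwards shows that the drift is one of two known vectors $a^+$ and $a^-$, each with probability $1/2$, where
$$a_L^\pm=a_L,\qquad a_t^\pm=\beta h_{t+1}\pm a^\pm_{t+1}/\alpha .$$

**The two drifts are far apart.** Let $\Delta_t=\mathbb E(a_t^+-a_t^-)^2$ and $D^2=\sum_{t<L}(a_t^+-a_t^-)^2$. Each $a_t^\pm$ has variance $P$, and $a_t^+-a_t^-=(a_{t+1}^++a_{t+1}^-)/\alpha$. By the parallelogram law,
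$$\alpha^2\Delta_t+\Delta_{t+1}=4P,\qquad\Delta_L=0 .$$
Summing over $t<L$ gives $PL\le\mathbb ED^2\le4PL$.

Since $D^2$ is a sum of squares of centered Gaussians, Minkowski's inequality gives $\mathbb ED^4\le3(\mathbb ED^2)^2$. Therefore
$$\mathbb E\big[D^2\mathbf 1\{D^2\le24PL\}\big]\ge\mathbb ED^2-\frac{\mathbb ED^4}{24PL}\ge\frac{PL}2 . \tag{A.6}$$

**The excitation reveals little.** Suppose $\tau>0$. Given $W$, observing $z$ is equivalent to observing $a^b+\zeta$, where $\zeta\sim\mathcal N(0,\sigma_0^2I_L)$ is independent of $(b,W)$. On the event in (A.6), we have $D\le5\sigma_0$. Every test for $b$ then errs with probability at least $c_1=\mathbb P(\mathcal N(0,1)>5/2)$. If $\tau=0$, there is no further observation and every test errs with probability $1/2$.

An estimate within distance less than $D/2$ of the true drift identifies $b$. By (A.6), the expected total squared error in one epoch is thus at least $c_1PL/8$. Since $kL\ge T/2$ and $1/L\ge d/(8T)$, summing over the epochs proves the theorem. ∎

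### A.8 Proof of Remark 5.4

Fix the conditional law of one block $w$, and put $q=e^{-R^2/(32\sigma^2)}$. By (F2), $\mathbb P(\|w\|>R)\le q^2$. By Cauchy–Schwarz, the mean $\mu$ of $w\mathbf 1\{\|w\|\le R\}$ satisfies $\|\mu\|\le\sigma q$.

With probability $\|\mu\|/(R+\|\mu\|)\le q$, independently replace this truncated vector by $-R\mu/\|\mu\|$. The result $w'$ is centered, has norm at most $R$, and differs from $w$ with probability at most $2q$. For a unit vector $v$,
$$\mathbb Ee^{\langle v,w'\rangle^2/(32\sigma^2)}\le\sqrt2+1 .$$
So $w'$ is $C\sigma$-subgaussian by (F1).

The system driven by these modified laws satisfies Assumptions 1 and 3. Coupling step by step, its data agree with the original data except with probability $2nTq\le\delta$. ∎

## B Proofs for the Applications

### B.1 Proof of Lemma 6.1

Put $d=mn$, $\mu=(1+\Lambda)/\tau$ and $N=\lfloor T/(2m)\rfloor-1$. Fix an offset $o\in\{0,\dots,2m-1\}$. For $1\le i\le N$, let
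$$t_i=m+o+2m(i-1),\qquad I_i=\{t_i-m,\dots,t_i+m-1\}.$$
The windows $I_i$ are disjoint subsets of $\{0,\dots,T-1\}$.

**Conditional independence.** The joint density of $h_1,\dots,h_T$ is $\prod_tp(h_{t+1}-F_t(x_t))$. Only the factors with $t\in I_i$ involve the states in $x_{t_i}$. Let $\mathcal G$ be generated by the states that belong to none of the $x_{t_i}$. Given $\mathcal G$, the vectors $x_{t_i}$ are independent, with positive, locally Lipschitz densities $q_i$. Define $S_i=\nabla\log q_i(x_{t_i})$, which exists almost surely by Rademacher's theorem.

**Bounding the scores.** Fix a unit vector $v\in\mathbb R^d$. Let $v_s\in\mathbb R^n$ be the part of $v$ corresponding to $h_s$ in $x_{t_i}$, and set $v_s=0$ for the other states. By the chain rule, almost surely
$$\langle S_i,v\rangle=\sum_{t\in I_i}\langle\nabla\log p(z_t),b_t\rangle .$$
Here $b_t$ is $v_{t+1}$ minus the derivative of $F_t$ at $x_t$ in the direction $(v_t,\dots,v_{t-m+1})$. The vector $b_t$ is determined by $z_0,\dots,z_{t-1}$, and
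$$\|b_t\|\le\beta_t:=\|v_{t+1}\|+\sum_l\Lambda_l\|v_{t+1-l}\|,\qquad\sum_t\beta_t^2\le(1+\Lambda)^2 .$$

For both densities, $\nabla\log p(z_t)$ is $1/\tau$-subgaussian. It is Gaussian in the first case. In the second, it consists of independent symmetric blocks of norm $1/\tau$. Successive conditioning shows that $\langle S_i,v\rangle$ is $\mu$-subgaussian given the excitations before $I_i$.

The windows are disjoint, and $S_i$ is determined by the excitations up to the end of $I_i$. Hence
$$\mathbb E\exp\Big(\frac1\mu\sum_i|\langle S_i,v\rangle|\Big)\le(2\sqrt e)^N .$$
Let $M=\sup_{\|v\|=1}\sum_i|\langle S_i,v\rangle|$. It is at most twice the maximum over a $1/2$-net. For $N\ge d$, it follows that
$$\mathbb Ee^{M/(2\mu)}\le5^d(2\sqrt e)^N\le e^{3N}.$$
By Jensen's and Markov's inequalities, with probability at least $1-e^{-N}$,
$$\mathbb E[M\mid\mathcal G]\le8\mu N. \tag{B.1}$$

**Small-ball bound.** Fix a value of $\mathcal G$ for which (B.1) holds. Then each $\nabla q_i$ is integrable. Let $\epsilon=1/(32\mu)$. For every unit $v$, integration by parts gives
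$$\mathbb P\big(|\langle v,x_{t_i}\rangle|\le\epsilon\mid\mathcal G\big)=-\int[\langle v,x\rangle]_\epsilon\,\langle v,\nabla q_i(x)\rangle\,dx\le\epsilon\,\mathbb E\big[|\langle S_i,v\rangle|\mid\mathcal G\big].$$
By (B.1), these probabilities sum to at most $N/4$.

Slabs are intersections of two half-spaces, so they have VC dimension $O(d)$. Apply (F3) and McDiarmid's inequality conditionally on $\mathcal G$. If $N\ge Cd$, then with conditional probability at least $1-e^{-N/32}$, every unit $v$ satisfies $|\langle v,x_{t_i}\rangle|>\epsilon$ for at least $N/2$ indices $i$. Hence
$$\sum_ix_{t_i}x_{t_i}^\top\succeq\tfrac12N\epsilon^2I .$$

Different offsets use different times $t_i$. Summing over the $2m$ offsets gives $G\succeq mN\epsilon^2I$, except with probability $4me^{-N/32}\le\delta$. Since $mN\ge T/4$, the lemma follows. ∎

### B.2 Proof of Theorem 6.2

**The Gram matrix.** Under Assumption 3, the noise sequence is independent of the excitation sequence because the laws $\nu_t$ are nonrandom. Condition on it and on $\mathcal H_0$, and apply Lemma 6.1 with $F_t(x)=\phi(\Theta_\star x)+w_t$.

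Under Assumption 2, condition on $\mathcal H_0$ and apply the lemma with $\xi_t$ as the driving noise. This replaces $\tau^2$ by $\sigma^2+\tau^2$.

In both cases, with probability at least $1-\delta/3$, the matrix $G$ is invertible and
$$\frac{\sigma_0}{\sqrt{\lambda_{\min}(G)}}\le\frac{C\sigma(1+\Lambda)}{\tau\sqrt T}. \tag{B.2}$$

**Contraction.** Let $X$, $W$ and $Z$ have rows $x_t^\top$, $w_t^\top$ and $\zeta_t^\top$. Let $\Pi$ be the orthogonal projection onto the column space of $X$. Put $U^{(j)}=X(\Theta^{(j)}-\Theta_\star)^\top$, with rows $u_t^\top$. For these matrices, a subscript $B$ selects columns.

We have $r_t^{(j)}=w_t-D_tu_t$, where $D_t$ is diagonal with entries in $[\gamma,1]$. The update (6.2) therefore reads
$$U^{(j+1)}=\Pi(V+Z),$$
where $V$ has rows
$$v_t=(I-D_t)u_t+g(w_t-D_tu_t,z_t)-g(w_t,z_t).$$

We claim that $\|v_{t,B}\|\le(1-\gamma/2)\|u_{t,B}\|$.

- For a single-coordinate block, Theorem 3.2(b) gives $v_{t,B}=(1-a)u_{t,B}$ for some $a\in[4\gamma/5,6/5]$.
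- For a larger block, $\kappa\le\gamma/5$, and $\|v_{t,B}\|\le(1-\gamma+\kappa)\|u_{t,B}\|$.

The claim holds in both cases, and iterating it gives
$$\|U_B^{(j)}\|_F\le(1-\gamma/2)^j\|U_B^{(0)}\|_F+\frac2\gamma\|\Pi Z_B\|_F .$$
The matrix $U^{(0)}$ is $\Pi$ applied to the matrix with rows $\phi^{-1}(y_t)-\Theta_\star x_t$. Since $\phi^{-1}$ is $1/\gamma$-Lipschitz, $\|U_B^{(0)}\|_F\le\|W_B\|_F/\gamma$.

**Noise terms.** Given $\mathcal H_T$, the projection $\Pi$ is fixed and has rank at most $mn$, while $Z_B$ is $\sigma_0$-subgaussian by Theorem 3.2. Unconditionally, $W_B$ is $\sigma$-subgaussian. By (F2) and a union bound, with probability at least $1-2\delta/3$, every block satisfies
$$\|\Pi Z_B\|_F\le C\sigma_0\sqrt{mn|B|+\log(n/\delta)},\qquad\|W_B\|_F\le C\sigma\sqrt{T|B|+\log(n/\delta)} .$$
For $j\ge\gamma^{-1}\log T$, we have $(1-\gamma/2)^j\le T^{-1/2}$. Since $\sigma\le\sigma_0$,
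$$\|U_B^{(j)}\|_F\le\frac{C\sigma_0}{\gamma}\sqrt{mn|B|+\log(n/\delta)} .$$
Finally, $\|(\Theta^{(j)}-\Theta_\star)_B\|_F\le\|U_B^{(j)}\|_F/\sqrt{\lambda_{\min}(G)}$. Together with (B.2), this proves (6.3). ∎
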